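# On Second-Order Conditions for Weak Sharp Efficiency in Convex and Nonconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bianchi, Kassay and Pini proved metric regularity of the convex hull of the gradients, and local weak sharp efficiency of order two, under hypotheses that force all objectives to be locally strongly convex. We obtain both conclusions at local weakly efficient points of continuously differentiable, weakly convex objectives. The curvature may vanish along critical directions, provided that a mixed second derivative is positive there; this derivative is taken in one fixed direction, along which the gradients are Lipschitz. Without convexity, the distance is measured to the weakly efficient set of the problem restricted to a small ball. For $\mathcal C^2$ objectives with a unique multiplier, no weaker condition on the gradients and Hessians at the point ensures weak sharpness. For convex objectives with Lipschitz Hessians, we find the weakest such condition for any set of multipliers: the degenerate critical directions must form at most a half-line.

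**Keywords** Weak sharp efficient point · Multiobjective optimization problem · Metric regularity · Second-order condition · Critical cone

**Mathematics Subject Classification** 49J53 · 90C29 · 90C31 · 90C46

## 1 Introduction

The solutions of a multiobjective optimization problem (MOP) are seldom isolated, so it is natural to measure the growth of the objectives by the distance to the whole solution set. This is the idea behind the weak sharp minima of Burke and Ferris [1]. Bednarczuk [2] and Studniarski [3] carried it over to vector-valued functions.

Bianchi, Kassay and Pini [4, Theorem 4.1] gave a sufficient condition for local weak sharp efficiency of order two, when the objectives $f_1,\dots,f_m$ are convex and differentiable. They assume that one gradient is metrically regular, and that the others are Lipschitz and strongly monotone. They deduce that $H_F=\operatorname{conv}(\nabla f_1,\dots,\nabla f_m)$ is metrically regular, and then that the reference point $\bar x$ is weak sharp. By a result of Aragón Artacho and Geoffroy [5], these assumptions make every objective strongly convex near $\bar x$. Strong convexity also underlies the error bounds of Tanabe, Fukuda and Yamashita [6]. The classical second-order sufficient conditions (see, for instance, [7,8]) ask only for positive curvature along critical directions. However, they yield growth in $\|y-\bar x\|^2$, and so take no advantage of the other efficient points. Results that do use these points involve the geometry of the solution set [9,10], or concern linear, piecewise linear or semialgebraic data [11–13].

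Our aim is to show that neither convexity nor positive curvature is needed, and to find out what is. For $\mathcal C^2$ objectives, let $A_\lambda=\sum_i\lambda_i\nabla^2f_i(\bar x)$. Our condition asks for a vector $w$ such that, for all multipliers $\lambda$ and all critical directions $u\ne0$,

$$\langle A_\lambda u,u\rangle=0\quad\Longrightarrow\quad\langle A_\lambda u,w\rangle>0. \tag{W}$$

At a local weakly efficient point, (W) gives the metric regularity of $H_F$. It also gives weak sharpness of order two and Lipschitz stability for the problem restricted to small balls. We prove this in Theorem 4.1 in a form for weakly convex $\mathcal C^1$ objectives, which covers the hypotheses of [4] and improves the constant found there.

When the multiplier is unique, (W) is the weakest condition on the first two derivatives at $\bar x$ that guarantees weak sharpness (Theorem 5.1). For convex objectives with Lipschitz Hessians, we determine the weakest condition with no restriction on the multipliers (Theorem 5.2). For $m=1$, both criteria reduce to positive definiteness of the Hessian. For several objectives they hold at points where the classical condition fails, and we know of no earlier criterion of this kind.

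The main obstacle is that metric regularity leads only to growth with respect to the stationary set $H_F^{-1}(0)$, as in the scalar result of [14]. Without convexity, this set may contain inefficient points arbitrarily close to $\bar x$. We show that a short translation along $w$ brings an approximately efficient point close to an efficient one.

Section 2 fixes the notation and collects three lemmas. Section 3 deals with the convex hull map. Section 4 contains the main theorem, and Sect. 5 the two optimality results.

## 2 Preliminaries and Notations

We use the Euclidean norm. A point $\bar x\in\mathbb R^n$ is fixed, $B_r$ is the closed ball with center $\bar x$ and radius $r$, and $\Sigma$ is the unit simplex of $\mathbb R^m$.

A map $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *metrically regular* around $(\bar x,\bar v)\in\operatorname{gph}T$, with constant $k$, iff $d(x,T^{-1}(v))\le k\,d(v,T(x))$ for all $(x,v)$ near $(\bar x,\bar v)$. By [15, Sect. 3.5], it is enough to check that

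$$d(x,T^{-1}(v'))\le k\|v'-v\| \tag{1}$$

for all $(x,v)\in\operatorname{gph}T$ near $(\bar x,\bar v)$ and all $v'$ near $\bar v$.

Let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ be continuously differentiable. For $\lambda\in\Sigma$, put $f^\lambda=\sum_i\lambda_if_i$, and define

$$H_F(x):=\{\nabla f^\lambda(x):\lambda\in\Sigma\},\qquad \varphi_F(x,y):=\max_i\,\big(f_i(y)-f_i(x)\big).$$

Note that $\varphi_F(x,z)\le\varphi_F(x,y)+\varphi_F(y,z)$. The sets of weakly efficient points of $F$ on $\mathbb R^n$ and on $B_r$ are

$$\mathrm{WE}_F:=\{x:\varphi_F(x,\cdot)\ge0\text{ on }\mathbb R^n\},\qquad \mathrm{WE}_F(r):=\{x\in B_r:\varphi_F(x,\cdot)\ge0\text{ on }B_r\}.$$

The second set is compact, and contains every minimizer of $\varphi_F(z,\cdot)$ on $B_r$, for any $z$. We call $\bar x$ a *local weakly efficient point* iff $\bar x\in\mathrm{WE}_F(r)$ for some $r>0$. In this case, $0\in H_F(\bar x)$.

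By the local version of [4, Proposition 4.2], $\bar x$ is a *local weak sharp efficient point of order two* ($\bar x\in\mathrm{LWSE}^2_F$) iff, for some $\alpha>0$,

$$\varphi_F(\bar x,y)\ge\alpha\,d^2(y,\mathrm{WE}_F)\quad\text{for all }y\text{ near }\bar x. \tag{2}$$

Local data cannot control the global efficient set of a nonconvex problem. We therefore also consider the following localized property: for some $\alpha,r>0$,

$$\varphi_F(\bar x,y)\ge\alpha\,d^2(y,\mathrm{WE}_F(r))\quad\text{for all }y\text{ near }\bar x. \tag{3}$$

The set of *multipliers* and the *critical cone* at $\bar x$ are

$$\Lambda:=\{\lambda\in\Sigma:\nabla f^\lambda(\bar x)=0\},\qquad C:=\{u:\langle\nabla f_i(\bar x),u\rangle\le0\ \ \forall i\}.$$

We write $C_1$ for the set of unit vectors of $C$. If $F$ is $\mathcal C^2$, we set $A_i:=\nabla^2f_i(\bar x)$, $A_\lambda:=\sum_i\lambda_iA_i$, and

$$Q_i(x):=\langle\nabla f_i(\bar x),x\rangle+\tfrac12\langle A_ix,x\rangle,\qquad D:=\{u\in C:\langle A_\lambda u,u\rangle\le0\ \ \forall\lambda\in\Lambda\}.$$

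The classical second-order sufficient condition is $D=\{0\}$. We say that $F$ is $\mathcal C^{2,1}$ iff its Hessians are Lipschitz near $\bar x$.

**Lemma 2.1** (Hoffman [16]) *For every matrix $E$ there is $K>0$ such that $d(x,\{z:Ez\le c\})\le K\|(Ex-c)_+\|$, for all $x$ and all $c$ for which the system $Ez\le c$ is consistent.*

The next lemma is a form of the usual second-order correction step.

**Lemma 2.2** *Let $F$ be $\mathcal C^2$ and $\Lambda\neq\emptyset$. There is $K>0$ with the following property. If $0<t\le1$, $\|x\|\le2t$, $h\in C$ and $\|h\|\le t$, then some $x'$ satisfies $\|x'-x-h\|\le Kt^2$ and*

$$Q_i(x')-Q_i(x)\le\max_{\lambda\in\Lambda}\langle A_\lambda h,x+h/2\rangle+Kt^3,\qquad i=1,\dots,m.$$

*Proof* Put $\gamma_i=\langle A_ih,x+h/2\rangle$ and $\gamma=\max_{\lambda\in\Lambda}\sum_i\lambda_i\gamma_i$. These numbers are $O(t^2)$. By the Farkas lemma, the system $\langle\nabla f_i(\bar x),\xi\rangle\le\gamma-\gamma_i$, $i=1,\dots,m$, is consistent. By Lemma 2.1, it has a solution $\xi=O(t^2)$. For $x'=x+h+\xi$,

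$$Q_i(x')-Q_i(x)=\langle\nabla f_i(\bar x),h+\xi\rangle+\gamma_i+\langle A_i\xi,x+h+\xi/2\rangle\le\gamma+O(t^3).\qquad\square$$

Taking $x=0$ and $h=tu$, with $u\in C_1$, we get points $y_t$ such that

$$y_t=tu+O(t^2),\qquad \max_iQ_i(y_t)\le\frac{t^2}{2}\max_{\lambda\in\Lambda}\langle A_\lambda u,u\rangle+O(t^3). \tag{4}$$

In particular, a local weakly efficient point satisfies the well-known necessary condition

$$\max_{\lambda\in\Lambda}\langle A_\lambda u,u\rangle\ge0,\qquad\forall u\in C. \tag{5}$$

The last lemma is known (cf. [5,14]). It serves only for the comparison with [4], and we prove it to keep track of the constant.

**Lemma 2.3** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable. If $\nabla f$ is metrically regular around $(\bar x,\nabla f(\bar x))$ with constant $k$, then it is strongly monotone near $\bar x$ with constant $1/k$.*

*Proof* Each $v$ in a small open ball $\mathcal V$ around $\nabla f(\bar x)$ has a preimage $x$ close to $\bar x$. Let $x'$ be any preimage of $v$. For small $t>0$, the point $v+t(x'-x)$ has a preimage $x_t$, with $x_t\to x$. Monotonicity gives $\langle x'-x,x_t-x'\rangle\ge0$, whence $x'=x$. Thus the conjugate $f^*$ is differentiable on $\mathcal V$, with a $k$-Lipschitz gradient.

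For $x,y$ near $\bar x$, put $v=\nabla f(x)$ and $v'=v+(y-x)/k$. Then

$$f(y)\ge\langle v',y\rangle-f^*(v)-\langle x,v'-v\rangle-\frac k2\|v'-v\|^2=f(x)+\langle v,y-x\rangle+\frac{\|y-x\|^2}{2k}.$$

Exchange $x$ and $y$, and add the two inequalities. □

## 3 Metric Regularity of the Convex Hull Map

Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R^n$ be continuous. Put $g^\mu=\sum_i\mu_ig_i$ and $T(x)=\{g^\mu(x):\mu\in\Sigma\}$, and assume that $0\in T(\bar x)$. Define $\Lambda$, $C$ and $C_1$ as above, with $g_i$ in place of $\nabla f_i$. In the spirit of Cominetti and Correa [17], set

$$q^-(\lambda,u):=\liminf\frac{\langle g^\mu(x+te)-g^\mu(x),e\rangle}{t},\qquad \beta(\lambda,u;w):=\liminf\frac{\langle g^\mu(x+tw)-g^\mu(x),e\rangle}{t}.$$

Let $q^+(\lambda,u)$ be the upper limit of the first quotient. All limits are taken as $x\to\bar x$, $t\downarrow0$, $e\to u$ and $\mu\to\lambda$ in $\Sigma$. A pair $(\lambda,u)\in\Lambda\times C_1$ is called *degenerate* iff $q^-(\lambda,u)\le0\le q^+(\lambda,u)$. Finally, let

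$$\kappa:=\min_{(\lambda,u)\in\Lambda\times C_1}\max\Big\{q^-(\lambda,u),\ -q^+(\lambda,u),\ \sup_{\|w\|\le1}\beta(\lambda,u;w)\Big\},$$

with $\kappa=+\infty$ if $C_1=\emptyset$. The minimum is attained, since the function being minimized is lower semicontinuous.

**Theorem 3.1** *If $\kappa>0$, then $T$ is metrically regular around $(\bar x,0)$ with any constant $k>1/\kappa$.*

*Proof* Let $c=1/k<\kappa$, and let $S$ be the unit sphere. By compactness, there are $r>0$ and open subsets $O_1,\dots,O_N$ of $\Sigma\times S$, covering $\Lambda\times C_1$, such that

$$\langle g^\mu(x+t\omega_j(e))-g^\mu(x),e\rangle\ge ct,\qquad(\mu,e)\in O_j,\quad x\in B_r,\quad 0\le t\le r.$$

Here $\omega_j(e)$ is $e$, or $-e$, or a fixed vector of norm at most one, according to which of the three terms in the definition of $\kappa$ exceeds $c$.

Choose continuous functions $\theta_j\ge0$ on $\Sigma\times S$, supported in $O_j$, whose sum is at most one everywhere and equals one on an open set $O\supset\Lambda\times C_1$. The map $\omega(\mu,e)=\sum_j\theta_j(\mu,e)\omega_j(e)$ is continuous, and $\|\omega\|\le1$. Making the $N$ steps $t\theta_j\omega_j$ one after the other, we obtain

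$$\langle g^\mu(x+t\omega(\mu,e))-g^\mu(x),e\rangle\ge ct,\qquad(\mu,e)\in O,\quad x\in B_{r/2},\quad 0\le t\le r/2. \tag{6}$$

Moreover, if $x,x'$ are close enough to $\bar x$, and $v,v'$ are close enough to $0$, then every $(\mu,e)\in\Sigma\times S$ such that

$$g^\mu(x)=v,\qquad\langle g_i(x')-v',e\rangle<0\quad\forall i \tag{7}$$

belongs to $O$. Indeed, the cluster points of such pairs lie in $\Lambda\times C_1$.

Let us check (1). Take $x$ near $\bar x$, take $v=g^\mu(x)$ and $v'$ near $0$, and put $t=\|v'-v\|/c$. Suppose that $v'\notin T(x')$ whenever $\|x'-x\|\le t$. Let $e(x')$ be the unit vector pointing to $v'$ from its projection onto $T(x')$. It satisfies (7). It also depends continuously on $x'$, because $T$ is Hausdorff continuous, with compact convex values. By Brouwer's theorem, there is $x'$ such that $x'=x+t\omega(\mu,e(x'))$. With $e=e(x')$, (6) and (7) give

$$ct\le\langle g^\mu(x')-v,e\rangle<\langle v'-v,e\rangle\le ct,$$

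a contradiction. □

*Remark 3.1* If the maps $g_i$ are $\mathcal C^1$, and $J_\lambda$ is the Jacobian of $g^\lambda$ at $\bar x$, then $\kappa=\min_{\Lambda\times C_1}\|J_\lambda^\top u\|$. In this case, $\kappa>0$ is Robinson's regularity condition [18] for the system $g^\mu(x)=0$, $\mu\in\Sigma$.

If, in addition, $\Lambda=\{\lambda\}$, the bound $1/\kappa$ is exact. Indeed, let $k$ be a regularity constant and $u\in C_1$. For small $t>0$ we have $tu=g^{\mu_t}(x_t)$, with $\|x_t-\bar x\|\le kt$ and $\mu_t\to\lambda$. Taking the inner product with $u$ gives $t\le kt\|J_\lambda^\top u\|+o(t)$.

## 4 Application: Weak Sharp Efficiency without Convexity

From now on, $g_i=\nabla f_i$. We assume that there are $w\in\mathbb R^n$, $L>0$ and a convex neighbourhood $\mathcal U$ of $\bar x$ such that:

**(A1)** For every $i$, the function $f_i+\frac L2\|\cdot\|^2$ is convex on $\mathcal U$, and $\|\nabla f_i(x+tw)-\nabla f_i(x)\|\le Lt$ whenever $t\ge0$ and $x,x+tw\in\mathcal U$;

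**(A2)** $\beta(\lambda,u;w)>0$ for every degenerate pair $(\lambda,u)$.

Assumption (A1) holds for any $w$ if the gradients are Lipschitz, and for $w=0$ if the objectives are convex. For $\mathcal C^2$ objectives, (A1) is automatic and (A2) is (W).

For an $m\times n$ matrix $P$, let $\|P\|$ be the largest norm of its rows, and let $F+P$ be the map $x\mapsto F(x)+Px$. The key step is an estimate for approximate solutions of the type produced by Ekeland's principle [19].

**Proposition 4.1** *Let $0\in H_F(\bar x)$, and assume (A1) and (A2). There are $K,r_0>0$ with the following property. Let $0<r\le r_0$, $\sigma\ge0$, and $G=F+P$ with $\|P\|\le r_0$. If $a\in B_{r/2}$ satisfies*

$$\varphi_G(a,z)\ge-\sigma\|z-a\|,\qquad\forall z\in B_{2r}, \tag{8}$$

*then $d(a,\mathrm{WE}_G(r))\le K\sigma$.*

*Proof* Otherwise, for each $j\in\mathbb N$ there are data satisfying (8), with $r\le1/j$, $\|P\|\le1/j$ and

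$$\rho:=d(a,\mathrm{WE}_G(r))>j^2\sigma.$$

We omit the index $j$. All limits and symbols $o(\cdot)$ refer to $j\to\infty$, and we pass to subsequences freely. Put $\delta=\rho/j$. Since $\rho\le2r$, we have $\delta=o(r)$ and $\sigma=o(\delta)$.

*Step 1: a critical direction.* The point $a+\delta w$ lies in $B_r$ for large $j$. Let $a+\delta w+h$ minimize $\varphi_G(a+\delta w,\cdot)$ on $B_r$. It belongs to $\mathrm{WE}_G(r)$, and

$$G(a+\delta w+h)\le G(a+\delta w)\quad\text{componentwise}. \tag{9}$$

Hence $t:=\|h\|$ satisfies $\rho-\delta\|w\|\le t\le2r$, so that $\delta=o(t)$. We may assume that $h/t\to u$. By (9) and the mean value theorem, $u\in C_1$.

Put $b=a+h$ and, for $\mu\in\Sigma$,

$$R(\mu):=\int_0^1\langle\nabla f^\mu(a+sh+\delta w)-\nabla f^\mu(a+sh),h\rangle\,ds.$$

Since $G-F$ is linear, $R(\mu)=\langle\mu,G(b+\delta w)-G(a+\delta w)-G(b)+G(a)\rangle$. By (9) and (A1),

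$$\langle\mu,G(b)-G(a)\rangle\le-R(\mu)\le L\delta t,\qquad\forall\mu\in\Sigma. \tag{10}$$

*Step 2: a multiplier.* Let $p$ minimize $\varphi_G(a,\cdot)+\frac L2\|\cdot-b\|^2$ on $B_{2r}$. The point $b$ is within $o(r)$ of $B_r$, so it lies in $B_{2r}$. Comparing $p$ with $b$, and using (8) and (10), we get

$$\tfrac L2\|p-b\|^2\le L\delta t+\sigma(t+\|p-b\|).$$

Therefore $\|p-b\|=o(t)$, and $p$ is interior to $B_{2r}$. Moreover, $\tau:=\|p-a\|$ and $e:=(p-a)/\tau$ satisfy $\tau/t\to1$ and $e\to u$.

By the Fermat rule for a maximum of $\mathcal C^1$ functions, there is $\mu\in\Sigma$ such that $\psi:=\langle\mu,G(\cdot)-G(a)\rangle$ satisfies

$$\psi(p)=\varphi_G(a,p),\qquad\nabla\psi(p)=L(b-p)=o(t). \tag{11}$$

We may assume that $\mu\to\lambda$, and then $\lambda\in\Lambda$. The function $\psi+\frac L2\|\cdot-b\|^2$ is convex on $\mathcal U$ and stationary at $p$, so $\psi(p)\le\psi(b)$. Together with (8) and (10), this yields

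$$-\sigma\tau\le\psi(p)\le\psi(b)\le-R(\mu)\le L\delta t. \tag{12}$$

*Step 3: the pair $(\lambda,u)$ violates (A2).* By (12), $R(\mu)/(\delta t)\le\sigma\tau/(\delta t)\to0$. The left-hand side is an average of the quotients that define $\beta$. Hence $\beta(\lambda,u;w)\le0$.

Again by (12), $\psi(p)=o(\tau^2)$. Since $\psi(a)=0$, (11) gives

$$\int_0^\tau\langle\nabla f^\mu(p)-\nabla f^\mu(p-se),e\rangle\,ds=\tau\langle\nabla\psi(p),e\rangle-\psi(p)=o(\tau^2).$$

If $q^-(\lambda,u)>0$, the integral would eventually exceed a fixed positive multiple of $\tau^2$. If $q^+(\lambda,u)<0$, the same would hold for its opposite. Thus $(\lambda,u)$ is degenerate, which contradicts (A2). □

We are ready for the main result.

**Theorem 4.1** *Let $F$ be continuously differentiable, let $\bar x$ be a local weakly efficient point, and assume (A1) and (A2). Then $\kappa>0$, and $H_F$ is metrically regular around $(\bar x,0)$ with any constant $k>1/\kappa$. Moreover, there are $\alpha,K,r_0>0$ such that:*

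(i) *For $0<r\le r_0$, we have $\bar x\in\mathrm{WE}_F(2r)$ and*
$$\varphi_F(x,y)\ge\alpha\,d^2(y,\mathrm{WE}_F(r)),\qquad\forall x\in\mathrm{WE}_F(2r),\ y\in B_{r/4}.$$
*In particular, (3) holds.*

(ii) *For $0<r\le r_0$, and all matrices $P,P'$ with $\|P\|\le r_0$,*
$$d(x,\mathrm{WE}_{F+P}(r))\le K\|P-P'\|,\qquad\forall x\in\mathrm{WE}_{F+P'}(2r)\cap B_{r/2}.$$

(iii) *Suppose, in addition, that all the $f_i$ are convex, or that $\inf_{y\notin B_r}\varphi_F(\bar x,y)>0$ for every $r>0$. Then $\bar x\in\mathrm{LWSE}_F^2$. More precisely, $\varphi_F(x,y)\ge\alpha\,d^2(y,\mathrm{WE}_F)$ for all $x\in\mathrm{WE}_F$ and $y\in\mathbb R^n$ in a neighbourhood of $\bar x$.*

*Proof* Since $\beta$ is positively homogeneous in $w$, (A2) shows that the maximum in the definition of $\kappa$ is positive at every pair. Thus $\kappa>0$, and Theorem 3.1 applies. Take $K,r_0$ from Proposition 4.1, with $r_0$ so small that $\bar x\in\mathrm{WE}_F(2r_0)$.

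(i) Put $\sigma=\varphi_F(x,y)^{1/2}$. If $\sigma=0$, then $F(y)\le F(x)$, and so $y\in\mathrm{WE}_F(r)$. If $\sigma\ge r/4$, then $d(y,\mathrm{WE}_F(r))\le\|y-\bar x\|\le\sigma$. In the remaining case, let $a$ minimize $\varphi_F(x,\cdot)+\sigma\|\cdot-y\|$ on $B_{2r}$. Since $\varphi_F(x,\cdot)\ge0$ on this ball,

$$\varphi_F(x,a)\le\sigma^2,\qquad\|a-y\|\le\sigma. \tag{13}$$

Hence $a\in B_{r/2}$. For $z\in B_{2r}$,

$$\varphi_F(a,z)\ge\varphi_F(x,z)-\varphi_F(x,a)\ge-\sigma\|z-a\|.$$

Proposition 4.1 gives $d(y,\mathrm{WE}_F(r))\le(K+1)\sigma$, and we take $\alpha=(K+1)^{-2}$.

(ii) The point $a=x$ satisfies (8) with $G=F+P$ and $\sigma=\|P-P'\|$.

(iii) Under either assumption, the points of $\mathrm{WE}_F(r_0)$ close enough to $\bar x$ belong to $\mathrm{WE}_F$. In the convex case, local weak efficiency is global. In the other case, use $\varphi_F(z,z')\ge\varphi_F(\bar x,z')-\varphi_F(\bar x,z)$ for $z'\notin B_{r_0}$. A point of $\mathrm{WE}_F(r_0)$ nearest to $y$ lies within $2\|y-\bar x\|$ of $\bar x$. Therefore $d(y,\mathrm{WE}_F)\le d(y,\mathrm{WE}_F(r_0))$ for $y$ near $\bar x$, and (i) applies. □

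*Remark 4.1* Under the hypotheses of [4, Theorem 4.1], every $\nabla f_i$ is strongly monotone near $\bar x$, say with constant $\alpha_i$. For the exceptional index $i_0$, Lemma 2.3 gives $\alpha_{i_0}=1/k$. Hence there are no degenerate pairs, and (A1), (A2) hold with $w=0$. Since $\kappa\ge\min_i\alpha_i$, the regularity constant $k+\sum_{i\ne i_0}(1+kL_i)/\alpha_i$ of [4] can be replaced, in the Euclidean norm, by any number larger than $\max_i1/\alpha_i$. The Lipschitz constants $L_i$ play no role.

We read the regularity assertion of [4] locally. The range neighbourhood cannot in general be all of $\mathbb R^n$, as $f(x)=\sqrt{1+x^2}$ shows.

The next example satisfies neither the hypotheses of [4] nor the classical condition.

*Example 4.1* Let $\bar x=(0,0)$, $\psi(s,t)=s^2+st+t^3$, and

$$F(s,t)=(\psi(s,t)+s,\ \psi(s,t)-s,\ -t).$$

The function $\varphi_F(\bar x,(s,t))=\max\{|s|+\psi(s,t),-t\}$ is coercive, and positive outside the origin. The only multiplier is $\lambda=(\frac12,\frac12,0)$, and the only unit critical direction is $u=(0,1)$. We have $\langle A_\lambda u,u\rangle=0$ and $A_\lambda u=(1,0)$, so (W) holds with $w=(1,0)$. By Theorem 4.1, $H_F$ is metrically regular and $\bar x\in\mathrm{LWSE}^2_F$.

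On the other hand, $\varphi_F(\bar x,(0,t))=t^3$ for $t>0$, so there is no growth in $\|y-\bar x\|^2$. Moreover, for small $t<0$ the points $(-3t^2,t)$ belong to $H_F^{-1}(0)$, but a slight increase of the second coordinate lowers all three objectives. Thus the stationary and the weakly efficient sets differ in every neighbourhood of $\bar x$.

If only (3) is wanted, some multipliers can be discarded. The resulting condition contains $D=\{0\}$ as a special case, whatever the set of multipliers.

**Proposition 4.2** *Let $F$ be $\mathcal C^2$, and let $\bar x$ be a local weakly efficient point. Put*
$$\Lambda_0:=\{\lambda\in\Lambda:\langle A_\lambda u',u'\rangle=0\text{ for some }u'\in D\setminus\{0\}\}.$$
*If some $w$ satisfies (W) for all $\lambda\in\Lambda_0$ and $u\in C\setminus\{0\}$, then (3) holds.*

*Proof* By (13), the proof of Theorem 4.1(i) for $x=\bar x$ uses Proposition 4.1 only when $P=0$ and $\varphi_F(\bar x,a)\le\sigma^2$. It suffices to show that, for such data, the multiplier $\lambda$ of Step 2 lies in $\Lambda_0$. By (11), (12) and the triangle inequality, both $\varphi_F(\bar x,a)$ and $\varphi_F(\bar x,p)$ are $o(t^2)$.

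By Taylor's formula, if $z\to\bar x$ and $\varphi_F(\bar x,z)=o(\|z-\bar x\|^2)$, then the cluster points of $(z-\bar x)/\|z-\bar x\|$ belong to $D$. Suppose first that $\|p-\bar x\|=o(t)$. Then $(a-\bar x)/t\to-u$, so $-u\in D$. Since $(\lambda,u)$ is degenerate, $\lambda\in\Lambda_0$.

Otherwise, we may assume that $t=O(\|p-\bar x\|)$ and $(p-\bar x)/\|p-\bar x\|\to u'\in D$. Expanding $f^\mu$ at $p$ and using (11), we find

$$-\varphi_F(\bar x,p)\le f^\mu(\bar x)-f^\mu(p)=\big(\tfrac12\langle A_\lambda u',u'\rangle+o(1)\big)\|p-\bar x\|^2.$$

Thus $\langle A_\lambda u',u'\rangle\ge0$, and equality holds because $u'\in D$. □

## 5 The Weakest Second-Order Conditions

We say that a $\mathcal C^2$ map $G=(G_1,\dots,G_m)$ *matches* $F$ iff $G_i$ and $f_i$ have the same gradient and the same Hessian at $\bar x$, for every $i$. A condition on these derivatives cannot distinguish $F$ from $G$. The next theorem therefore shows that (W) cannot be weakened when the multiplier is unique.

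**Theorem 5.1** *Let $F$ be $\mathcal C^2$, let $\bar x$ be a local weakly efficient point with $\Lambda=\{\lambda\}$, and put $A=A_\lambda$. The following are equivalent:*

(i) *Some vector $w$ satisfies (W);*

(ii) *$Au\ne0$ for all nonzero $u\in C$, and $\langle Au,u\rangle>0$ for all nonzero $u\in C\cap(-C)$;*

(iii) *Every $\mathcal C^2$ map that matches $F$, and has $\bar x$ as a local weakly efficient point, satisfies (3).*

*If they fail, the counterexample to (iii) can be taken in $\mathcal C^{2,1}$.*

*Proof* Theorem 4.1 gives (i) ⇒ (iii).

(ii) ⇒ (i). If (i) fails, the separation theorem shows that the origin lies in the convex hull of the compact set $\{Au:u\in C_1,\ \langle Au,u\rangle=0\}$. Write $\sum_j\theta_jAu_j=0$, with $\theta_j>0$. The first part of (ii) gives $\sum_j\theta_ju_j=0$. Then $-u_1\in C$, contrary to the second part.

(iii) ⇒ (ii). Let $\bar x=0$, and suppose that (ii) fails. By (5), there is $u\in C_1$ with $\langle Au,u\rangle=0$, such that $Au=0$ or $-u\in C$.

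We first claim that $\max_iQ_i(x)\ge-K_0\|x\|^3$, for some $K_0>0$. Indeed, if $\max_iQ_i(x)<0$, then $\langle\nabla f_i(0),x\rangle\le O(\|x\|^2)$ for all $i$. Lemma 2.1 gives $d(x,C)=O(\|x\|^2)$. Applying (5) to the projection of $x$ onto $C$, we obtain $\max_iQ_i(x)\ge\frac12\langle Ax,x\rangle\ge-K_0\|x\|^3$.

Take a smooth function $\chi:\,]0,\infty[\,\to[0,1]$ with $\chi(8s)=\chi(s)$, equal to $1$ on $[\frac78,\frac98]$ and to $0$ on $[\frac14,\frac34]\cup[\frac54,2]$. For $M>0$, set $G_i(0)=0$ and

$$G_i(x):=Q_i(x)+\|x\|^3\big(K_0+M\chi(\|x\|)\big).$$

The added term has bounded third derivatives away from $0$, and its derivatives up to order two tend to zero at $0$. So $G$ is $\mathcal C^{2,1}$ and matches $F$. By the claim, $0$ is weakly efficient for $G$.

Let $t=8^{-j}$, with $j$ large, and $\|x-tu\|\le t/8$. We can choose $h=\pm tu/2$ in $C$ with $\langle Ah,x\rangle\le0$. The point $x'$ of Lemma 2.2 satisfies $\|x'\|\le2t$ and $\chi(\|x'\|)=0$, while $\chi(\|x\|)=1$. Hence

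$$G_i(x')-G_i(x)\le Kt^3+8K_0t^3-M(7t/8)^3<0,\qquad i=1,\dots,m,$$

if $M$ is fixed large enough. Given $r>0$, it follows that $d(tu,\mathrm{WE}_G(r))\ge t/8$ for all large $j$. The points $y_t$ of (4) then satisfy $d(y_t,\mathrm{WE}_G(r))\ge t/9$ and $\varphi_G(0,y_t)=O(t^3)$. Thus (3) fails for $G$. □

*Remark 5.1* For $F(s,t)=(st+s,\,st-s)$ at the origin, the first part of (ii) holds and the second fails. By Remark 3.1, the map $G$ built above has a metrically regular $H_G$, although (3) fails. So the passage from regularity to weak sharpness in [4, Proposition 4.3] does not extend to nonconvex objectives without a further hypothesis.

If we restrict attention to convex objectives, the answer is different, and it can be given for any set of multipliers.

**Theorem 5.2** *Let $f_1,\dots,f_m$ be convex and $\mathcal C^{2,1}$, and let $\bar x\in\mathrm{WE}_F$.*

(i) *If $D$ is $\{0\}$ or a half-line, then $\bar x\in\mathrm{LWSE}_F^2$.*

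(ii) *Otherwise, there is a $\mathcal C^{2,1}$ map $G$ with convex components, matching $F$, such that $\bar x\in\mathrm{WE}_G\setminus\mathrm{LWSE}_G^2$.*

*Proof* Let $\bar x=0$ and $\Phi=\varphi_F(0,\cdot)$. Take $\bar\lambda\in\Lambda$ with maximal support, and put $A=A_{\bar\lambda}$. The Hessians are positive semidefinite, so

$$D=C\cap\ker A=\{u\in C:A_\lambda u=0\ \ \forall\lambda\in\Lambda\}.$$

(i) The convex function $\psi=f^{\bar\lambda}-f^{\bar\lambda}(0)$ satisfies $0\le\psi\le\Phi$. For some $K_1>0$ and all small $h$, we have $\|\nabla\psi(h)-Ah\|\le K_1\|h\|^2$ and $\|\nabla\psi(h)\|\le K_1\|h\|$. Thus, for $\|y\|\le1$,

$$\psi(y)\ge\psi(h)+\langle\nabla\psi(h),y-h\rangle\ge\langle Ay,h\rangle-2K_1\|h\|^2.$$

For small $y$, the choice $h=Ay/(4K_1)$ gives $\|Ay\|^2\le8K_1\Phi(y)$. By convexity, we also have $\langle\nabla f_i(0),y\rangle\le\Phi(y)$. Lemma 2.1 provides $r,K_2>0$ such that

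$$d(y,D)\le K_2\sqrt{\Phi(y)},\qquad\forall y\in B_r. \tag{14}$$

This settles the case $D=\{0\}$.

Let now $D=\mathbb R_+u$, with $\|u\|=1$. Since $Au=0$ and $-u\notin D$, some index $l$ satisfies $\langle\nabla f_l(0),u\rangle<0$. Shrinking $r$, we may assume that $\langle\nabla f_l,u\rangle\le-c<0$ on $B_r$. Then $|f_l(su)-f_l(s'u)|\ge c|s-s'|$ for $s,s'\in[0,r]$. Project two points $x,x'\in B_r$ onto $D$, and use (14) and the Lipschitz continuity of $f_l$. This gives $K_3>0$ such that

$$\|x-x'\|\le K_3\big(\sqrt\varepsilon+|f_l(x)-f_l(x')|\big)\quad\text{whenever }\Phi(x),\Phi(x')\le\varepsilon. \tag{15}$$

Take $y$ near $0$, and put $\varepsilon=\Phi(y)\le1$. If $f_l(y)\ge f_l(0)$, then $|f_l(y)-f_l(0)|\le\varepsilon$, and (15) gives $d(y,\mathrm{WE}_F)\le\|y\|\le2K_3\sqrt\varepsilon$.

Otherwise, let $z$ minimize $\Phi$ on $\{x\in B_r:f_l(x)\le f_l(y)\}$. Since $\Phi$ is convex and minimal at $0$, moving $z$ towards $0$ does not increase $\Phi$. So we may assume that $f_l(z)=f_l(y)$. By (15), $\|z-y\|\le K_3\sqrt\varepsilon$, and $z$ is interior to $B_r$. A point of $B_r$ with all objectives smaller than at $z$ would be feasible, and would have a smaller value of $\Phi$. Thus $z$ is a local weakly efficient point, and by convexity $z\in\mathrm{WE}_F$. This proves (2).

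(ii) The cone $D$ contains two distinct unit vectors $u,e$. Choose a linear form $\ell$ with $\ell(u)=1$ and $\ell(e)=-1$, and set $G_i=Q_i+M|\ell|^3$. These functions are convex and $\mathcal C^{2,1}$. The map $G$ matches $F$, and $0\in\mathrm{WE}_G$.

Let $\eta=1/(4\|\ell\|)$, let $t>0$ be small, and let $\|x-tu\|\le\eta t$. Apply Lemma 2.2 with $h=te$. Then $|\ell(x)|\ge3t/4$ and $|\ell(x')|\le t/2$, so that

$$G_i(x')-G_i(x)\le Kt^3-\tfrac{19}{64}Mt^3<0,\qquad i=1,\dots,m,$$

if $M$ is fixed large enough. Hence the points $y_t$ of (4) satisfy $d(y_t,\mathrm{WE}_G)\ge\eta t/2$, while $\varphi_G(0,y_t)=O(t^3)$. □

*Example 5.1* For $F(s,t)=(s^2+t^4,\,-t)$ at the origin, $D=\mathbb R_+(0,1)$. The origin is therefore a local weak sharp efficient point of order two, both for $F$ and for every matching $\mathcal C^{2,1}$ map with convex components. Here $\mathrm{WE}_F=D$, and $d(0,H_F(0,t))=4|t|^3$ for small $t<0$. So $H_F$ is not even metrically subregular, and the approach of [4] does not apply.

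## 6 Conclusions

The conclusions of [4, Theorem 4.1] remain valid under (A1) and (A2), with the efficient set localized in the nonconvex case. These assumptions allow the curvature to vanish along critical directions. What compensates for the missing curvature is the presence of other weakly efficient points near those directions.

We have identified the weakest second-order condition for weak sharpness in two classes: $\mathcal C^2$ problems with a unique multiplier, and convex $\mathcal C^{2,1}$ problems. For nonconvex problems with several multipliers, Proposition 4.2 gives a sufficient condition, which we do not claim to be the weakest.
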